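# Trees between Gomory–Hu and Räcke, with applications to congruency-constrained cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The congruency-constrained minimum cut problem asks for a lightest cut in an undirected graph whose vertex labels sum to a given residue modulo $m$. Nägele and Zenklusen gave an approximation scheme for constant $m$. For growing $m$ the problem contains minimum bisection, and Räcke's trees give the ratio $O(\log n)$. We obtain the ratio $O(\log m)$, in expected time polynomial in the input size and $m$. This follows from a structure theorem that interpolates between Gomory–Hu trees and Räcke's trees. Given a weighted graph and $k\ge2$, we compute a list of cut-dominating trees such that every cut has, in one of them, a representation whose $k$ heaviest edges together weigh $O(\log k)$ times as much as the cut. The expected time is polynomial in the input size and $k$. Nothing is assumed about connectivity, weights, or the number of edges in the cut, and the factor $O(\log k)$ is optimal for lists of polynomial size. As a byproduct, for every $k$, connected unit-capacity graphs have an oblivious routing whose expected edge loads are $O(\log k)$-competitive on up to $k$ unit requests.

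**Keywords** Minimum cuts · Congruency-constrained optimization · Decomposition trees · Oblivious routing

**Mathematics Subject Classification** 90C27 · 90C35 · 68W25 · 05C21

## 1 Introduction

Many cut problems are solved by replacing the graph with a tree. A Gomory–Hu tree [10] gives exact solutions to problems that are solved by deleting one tree edge, such as minimum $s$–$t$ cuts and minimum odd cuts [19]. Räcke's trees [20] handle arbitrary cuts, but lose a factor $O(\log n)$ on graphs with $n$ vertices. We determine what happens in between, when a solution needs $k$ tree edges. Our motivation is the following problem of Nägele and Zenklusen [18].

> **Congruency-Constrained Minimum Cut (CCMC):** Given an undirected graph $G=(V,E)$ with weights $w\colon E\to\mathbb Q_{>0}$, labels $\gamma\colon V\to\mathbb Z$, a modulus $m\ge 2$ and a residue $r$, minimize $w(\delta(U))$ over all $\emptyset\ne U\subsetneq V$ with $\gamma(U)\equiv r\pmod m$.

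With unit labels, (CCMC) ranges from minimum odd cut at $m=2$ to minimum bisection at $m=n/2$. It also reduces to integer programs with subdeterminants bounded by $m$. The contraction algorithm of [18] finds a $(1+\varepsilon)$-approximation, but its running time bound contains the factor $n^{O(m\log m/\varepsilon)}$. As pointed out there, Khot's hardness result for bisection [13] makes an approximation scheme for unbounded $m$ unlikely. This leaves the question of how the achievable ratio depends on $m$.

Neither kind of tree answers it. We will see that $O(m)$ tree edges always suffice to meet the constraint, so a Gomory–Hu tree gives the ratio $O(m)$. Its estimates can indeed be off by a polynomial factor. In a large square torus, a star is a Gomory–Hu tree, and it charges $4j$ for a block of $j$ vertices with $O(\sqrt j)$ boundary edges. Räcke's bound, on the other hand, does not improve when $m$ is small. We show that one can have a logarithmic loss and independence of $n$ at the same time.

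### 1.1 Our results

Our algorithms are randomized, but their guarantees always hold. Only the running time is random. All hidden constants are absolute, and we do not try to keep them small.

**Theorem 1** (CCMC) *has an $O(\log m)$-approximation algorithm with expected running time polynomial in the input size and $m$.*

Polynomial dependence on $\log m$ cannot be expected, because feasibility alone then contains Subset Sum.

A *decomposition tree* of $G$ is a tree $T$ with a map $\varphi$ from $V$ to the nodes of $T$. The *capacity* $c(f)$ of a tree edge $f$ is the total weight of the edges $uv\in E$ for which $f$ separates $\varphi(u)$ from $\varphi(v)$. A node set $S$ *represents* the cut $U=\varphi^{-1}(S)$, and then
$$c(\delta_T(S))\ge w(\delta(U)).\tag{1}$$
Let $c_k(\delta_T(S))$ be the sum of the $k$ largest capacities in $\delta_T(S)$, or of all of them if there are fewer. Our main structural result is the following.

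**Theorem 2** *Given a weighted graph and an integer $k\ge2$, one can compute, in expected time polynomial in the input size and $k$, a list of decomposition trees with the following property. Every $U\subseteq V$ is represented in some tree $T$ of the list by a set $S$ with*
$$c_k(\delta_T(S))\le O(\log k)\cdot w(\delta(U)).$$

For constant $k$, a Gomory–Hu tree has this property. For $k$ of order $n$, the bound is Räcke's. In between, the list approximates, for example, the minimum cut between any two disjoint nonempty sets $A,B$ with $|A||B|\le k$ within $O(\log k)$: one edge of $\delta_T(S)$ per pair suffices to separate them.

Our technique also applies to flows.

**Theorem 3** *Let $G$ be connected with unit capacities, and let $k\ge2$. In expected time polynomial in the size of $G$ and $k$, one can compute a distribution over $s$–$t$ paths for every pair $s,t$, such that the following holds. If at most $k$ requests can be routed along paths with congestion $\kappa$, then routing them by these distributions gives every edge expected load $O(\log k)\cdot\kappa$.*

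Finally, the factor in Theorem 2 cannot be replaced by $o(\log k)$.

**Theorem 4** *For infinitely many $n$ there is an $n$-vertex graph on which, for $k=n^2$, any list that satisfies Theorem 2 with a factor below $(\log_2k)/320$ contains $2^{\Omega(\sqrt n)}$ trees.*

### 1.2 Further discussion on related results

For constant prime power moduli, (CCMC) was solved exactly by Nägele, Sudakov and Zenklusen [17]. We know of no earlier polynomial-time ratio for general $m$ that is independent of $n$ and sublinear in $m$. The idea of correcting residues with a few cuts of weight about $\mathrm{OPT}/m$, while treating well-connected vertices through an auxiliary graph, comes from [18]. Zero-sum arguments like our Lemma 5 appear in [16].

For one set of $k$ terminals that is known in advance, Charikar, Leighton, Li and Moitra [5] and Englert et al. [7] reduce Räcke's loss to $O(\log k)$. In Theorems 2 and 3, no such set is given. Feige and Mahdian [9] and Anand, Lee, Li and Saranurak [2] obtain ratios for balanced and sparse cuts that depend only on the number of cut edges or vertices. This number is not bounded by any function of $m$ in (CCMC). Recent refinements of Räcke's theorem concern spanning trees [11] and single trees [22].

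We use the duality between congestion and length from [3, 20], and the random partitions of [4, 8] with the analysis of [15]. Removing paths to obtain embeddings with distortion independent of $n$ is an idea from [1, 14]. Our density arguments are modeled on Calderón–Zygmund decompositions [21] and on the corona decompositions of David and Semmes [6]. We prove everything we need from these sources.

### 1.3 Organization of the paper

Section 2 derives Theorems 1–3 from a routing theorem with truncated capacities. Section 3 reduces that theorem to a metric problem on instances with an isoperimetric property. Section 4 solves the metric problem, and Sect. 5 proves Theorem 4.

## 2 An overview of our approach

We first show that a congruency constraint needs few tree edges.

**Lemma 5** *If $S$ represents a feasible solution of* (CCMC)*, then so does some $S'$ with $\delta_T(S')\subseteq\delta_T(S)$ and $|\delta_T(S')|\le3m$.*

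*Proof* Label each node $p$ by $\gamma(\varphi^{-1}(p))$. Fix $s,t\in V$ with $\varphi(s)\in S$ and $\varphi(t)\notin S$, and root $T$ at $\varphi(t)$. Among any $m$ integers, some nonempty subcollection sums to zero modulo $m$. So we can remove zero-sum collections of components of $T[S]$, keeping the component of $\varphi(s)$, until at most $m$ components remain.

Now at most $m$ edges of $\delta_T(S)$ lead down into $S$. At most $m$ lead down out of $S$ into a subtree that meets $S$, since each of them is the last such edge above some component. The others lead to pairwise disjoint subtrees that avoid $S$. Add zero-sum collections of these subtrees to $S$ until fewer than $m$ remain. Throughout, the residue is unchanged, $s$ and $t$ stay separated, and $\delta_T(S)$ only loses edges. □

*Proof of Theorem 1* Apply Theorem 2 with $k=3m$. In each tree, minimize $c(\delta_T(S))$ over the sets $S$ that represent feasible cuts. This is a dynamic program over subtrees. Its state records the side of the top node, the residue, and which sides contain a node of $\varphi(V)$. By Theorem 2 and Lemma 5, some tree gives value $O(\log m)\cdot\mathrm{OPT}$. By (1), the represented cut is no heavier. □

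The same proof works for labels in a finite abelian group $\Gamma$, in time polynomial in $|\Gamma|$, with $m$ replaced by the Davenport constant of $\Gamma$.

To prove Theorem 2, we will ignore very light tree edges and truncate very heavy ones. A *network* is a weighted graph with a nonempty set $Q\subseteq V$ of *terminals*, such that every cut separating two terminals has weight at least $1$. An *anchored tree* is a decomposition tree in which each node $p$ has a *location* $\pi(p)\in V$, with $\pi(\varphi(q))=q$ for all $q\in Q$. The next theorem is our key technical result.

**Theorem 6** *Given a network and an integer $\alpha\ge2$, one can compute, in expected time polynomial in the input size and $\alpha$, an explicit distribution over anchored trees with the following property. Each tree edge $f=pp'$ comes with a $\pi(p)$–$\pi(p')$ path $P_f$ in $G$, and*
$$\mathbb E\sum_{f:\,e\in P_f}\min\{c(f),\alpha\}\le O(\log\alpha)\cdot w(e)\qquad\text{for all }e\in E.$$

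*Proof of Theorem 3* Take $Q=V$ and $\alpha=k$. Route a request $s,t$ by concatenating the paths $P_f$ along the tree path from $\varphi(s)$ to $\varphi(t)$ and removing cycles. At most $\min\{\kappa c(f),k\}\le\kappa\min\{c(f),k\}$ requests use $f$. □

To remove the connectivity assumption, fix a Gomory–Hu tree of $G$. This is a tree on $V$ in which each edge $st$ defines a minimum $s$–$t$ cut and carries its weight. The *$\theta$-classes* are the components left after deleting the edges of weight below $\theta$. For a fixed $U\subseteq V$, put
$$\lambda(Q)=\min\{w(\delta(U')) : U'\cap Q=U\cap Q\}.$$
The same edges of $\delta(U)$ may serve to split many classes. For a suitable threshold, this overlap costs only a constant factor.

**Lemma 7** *For every $U\subseteq V$ and $a>0$, there is $\theta\in[a/2,a]$ such that $\sum_Q\lambda(Q)\le3w(\delta(U))$, where $Q$ runs over the $\theta$-classes.*

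*Proof* Call a class *split* if it meets both $U$ and $V\setminus U$. Other classes have $\lambda(Q)=0$. Let $N(\theta)$ be the number of split classes, and let $g(\theta)=\sum_{Q\text{ split}}(\lambda(Q)-\theta)$. Every term of this sum is nonnegative.

Start with $\theta=0$ and the class $V$, so that $g=w(\delta(U))$. Increase $\theta$ and delete tree edges one at a time. Between deletions, $g$ has slope $-N(\theta)$. We claim that no deletion increases $g$.

Suppose an edge of weight $\theta$ divides $Q$ into $Q_1$ and $Q_2$. If at most one of them is split, the claim follows from $\lambda(Q_i)\le\lambda(Q)$ and the nonnegativity of the terms. Otherwise, let $U'$ attain $\lambda(Q)$, and let $X\supseteq Q_1$ be a side of the deleted edge. Both $w(\delta(X\cap U'))$ and $w(\delta(X\setminus U'))$ are upper bounds on $\lambda(Q_1)$. Their average is $\theta/2$ plus the weight of the edges of $\delta(U')$ inside $X$. Adding the analogous bound for $Q_2$ gives $\lambda(Q_1)+\lambda(Q_2)\le\lambda(Q)+\theta$, which proves the claim.

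Hence $g(\theta)+\int_0^\theta N\le w(\delta(U))$. The average of $\sum_Q\lambda(Q)=g(\theta)+\theta N(\theta)$ over $[a/2,a]$ is therefore at most $3w(\delta(U))$. □

*Proof of Theorem 2* Put the Gomory–Hu tree in the list. It handles all cuts of weight zero. For any other $U$, let $W$ be the power of two with $w(\delta(U))\le W<2w(\delta(U))$. Set $a=W/k$ and $b=CkW$ for a large integer constant $C$, and take $\theta$ from Lemma 7. The algorithm tries all possibilities. There are polynomially many, because $W\in[w(e),2|E|w(e)]$ for some edge $e$, and there are at most $n$ partitions into classes.

The *branches* of a class $Q$ are the components of the Gomory–Hu tree minus $Q$. Let $G_Q$ arise from $G$ by contracting each branch. We claim that $\lambda(Q)$ is attained by a cut $U_Q$ of $G_Q$. Each branch $X$ is a minimum $s$–$t$ cut for some $s\in X$ and $t\in Q$. If $s\in U'$, then $w(\delta(U'\cap X))\ge w(\delta(X))$, and submodularity gives $w(\delta(U'\cup X))\le w(\delta(U'))$. If $s\notin U'$, argue with the complement. Treating the branches in turn proves the claim.

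Apply Theorem 6 to each $G_Q$, with terminals $Q$, weights scaled by $2/a$, and $\alpha=2b/a=2Ck^2$. Sample all the trees $(T_Q,\varphi_Q,\pi_Q)$ with one common uniform random number, so that the joint distribution has polynomial support. For each deleted Gomory–Hu edge between classes $Q$ and $Q'$, add a tree edge between $\varphi_Q(X)$ and $\varphi_{Q'}(X')$. Here $X$ is the branch of $Q$ containing $Q'$, and $X'$ is the branch of $Q'$ containing $Q$. Map each $q\in Q$ to $\varphi_Q(q)$.

The result is a decomposition tree $T$ of $G$. The edges of each $T_Q$ keep their capacities, and the added edges have capacity below $a$. Put every tree in the support into the list.

Let $S=\bigcup_Q\pi_Q^{-1}(U_Q)$. It represents $U$. If $f\in\delta_T(S)$ lies in $T_Q$, then $P_f$ meets $\delta(U_Q)$. By Theorem 6 and Lemma 7, some tree in the support therefore satisfies
$$\sum_Q\ \sum_{f\in\delta_T(S)\cap T_Q}\min\{c(f),b\}\le O(\log\alpha)\cdot w(\delta(U)).$$
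For large $C$ the right side is less than $b$, so no term on the left is truncated. Any $k$ added edges contribute at most $ka=W$. □

## 3 Good tree distributions through short trees

Let $d$ be a metric on the vertices of a network. For $S\subseteq V$, let $\operatorname{vol}(S)$ be the sum of $w(uv)d(u,v)$ over the edges with both ends in $S$. The *cost* of an anchored tree is
$$\sum_{f=pp'}\min\{c(f),\alpha\}\,d(\pi(p),\pi(p')).$$

**Theorem 8** *Given a network, a metric and an integer $\alpha\ge2$, an anchored tree of cost $O(\log\alpha)\cdot\operatorname{vol}(V)$ can be found in expected time polynomial in the input size and $\alpha$.*

*Proof of Theorem 6* We use multiplicative weights as in [20]. Components without terminals can be mapped to one node, so assume that $G$ is connected and has an edge. Start with $z_e=0$ for all $e$.

In each round, apply Theorem 8 to the shortest path metric of the lengths $\exp(z_e)/w(e)$, and let the $P_f$ be shortest paths. The relative loads $L_e=\sum_{f:e\in P_f}\min\{c(f),\alpha\}/w(e)$ satisfy $\sum_e\exp(z_e)L_e\le\kappa\sum_e\exp(z_e)$ with $\kappa=O(\log\alpha)$. Give the tree the coefficient $\tau=1/\max\{1,\max_eL_e\}$ and add $\tau L$ to $z$. This multiplies $\sum_e\exp(z_e)$ by at most $1+2\kappa\tau$.

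Stop when $\sum\tau\ge\ln(2|E|)$. Then $z_e\le\ln|E|+2\kappa\sum\tau\le(2\kappa+1)\sum\tau$, so normalizing the coefficients gives the distribution. Each round has $\tau=1$ or increases some $z_e$ by one, so there are polynomially many rounds. The lengths are only needed up to a constant factor. □

We reduce Theorem 8 to instances in which no set of small radius has much more mass than its boundary can account for. Write $B(x,r)$ for the closed ball of radius $r$, $D$ for the diameter of the metric, and $\mu(S)$ for the sum of the weighted degrees in $S$. We call $\mu(S)$ the *mass* of $S$.

**Definition 9** A network with a metric is *irreducible* if all distances are integers, every edge joins vertices at distance $1$, and
$$\mu(S)\le25r\,w(\delta(S))\quad\text{for all integers }1\le r\le D/16\text{ and all }S\subseteq B(x,r),\ x\in V.\tag{2}$$

**Theorem 10** *For an irreducible network, one can sample in polynomial time an anchored tree of expected cost $O(\log\alpha)\cdot\mu(V)$.*

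### 3.1 Proof of Theorem 8

It suffices to bound the expected cost, since we can repeat until the cost is at most twice the bound. A network with one terminal has a one-node tree of cost zero. This covers all networks without edges.

**Rounding.** Merge parallel edges and cap all weights at $\alpha$. This preserves the network condition and all values $\min\{c(f),\alpha\}$. Let $\Delta$ be the resulting volume, and fix $q_0\in Q$. For $q\in Q$ and $0\le t<d(q_0,q)$, we have $w(\delta(B(q_0,t)))\ge1$. Integrating over $t$ gives $d(q_0,q)\le\Delta$.

Choose $t\in[\Delta,2\Delta]$ uniformly. Let $\psi$ fix $B(q_0,t)$ pointwise and map all other vertices to $q_0$. Then $\psi$ fixes $Q$, and $\mathbb E\,d(\psi u,\psi v)\le3d(u,v)$. Fix $t$ such that $\sum w(uv)d(\psi u,\psi v)\le3\Delta$. With $\eta=\Delta/(\alpha n^2)$, put
$$d'(u,v)=\lfloor d(\psi u,\psi v)/\eta\rfloor+1\qquad(u\ne v).$$
This is an integer metric with diameter at most $4\alpha n^2+1$ and volume at most $4\Delta/\eta$. Applying $\psi$ to the locations turns a tree for $d'$ into a tree for $d$ of at most $\eta$ times the cost. So we may assume that $d$ is integral and polynomially bounded.

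**Splitting.** Let $R$ be the least positive integer for which some ball of radius $R$ contains a set $S$ with
$$\operatorname{vol}(S)>4R\,w(\delta(S)).$$
It exists because $S=V$ qualifies for large $R$. We find $R$ and $S$ by submodular minimization. Note that $|S|\ge2$. Pick $s\in S$, a terminal if possible.

The *outer* network arises by contracting $S$ to $s$ and restricting the metric. The *inner* network arises by contracting $V\setminus S$ to a new vertex $o$ at distance $2R$ from all of $S$. If $S=V$, then $o$ is isolated. A contracted vertex is a terminal if its set contained one. By the choice of $S$, the inner volume is at most $\frac32\operatorname{vol}(S)$, and the outer volume is at most $\operatorname{vol}(V)-\frac12\operatorname{vol}(S)$.

Given trees for both networks, identify the inner node $\varphi(o)$ with the outer node $\varphi(s)$, and replace the location $o$ by $s$ everywhere. If $o$ and $s$ are both terminals, the two identified nodes now have the same location. If one of them is not a terminal in its network, the other network has a single terminal. We then use a one-node tree for that other network and disregard its location. In all cases we obtain an anchored tree whose cost is at most the sum of the two costs.

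We recurse on the outer network. The inner volumes sum to at most $3\operatorname{vol}(V)$, so it remains to treat one inner network.

**Subdividing.** Replace each edge $uv$ of the inner network by a path of $d(u,v)$ edges of weight $w(uv)$. Extend $d$ to the largest metric in which these edges have length $1$. The new paths are geodesics, the diameter is at most $4R$, and the total mass is twice the inner volume.

To verify (2), let $S'$ lie in a ball of integer radius $1\le r\le R/4$. Each path has at most $2r+1$ vertices in $S'$. In particular, no path ending at $o$ lies entirely in $S'$. A path that meets $S'$ without lying in it has an edge in $\delta(S')$. Such paths thus contribute at most $6r\,w(\delta(S'))$ to $\mu(S')$.

The paths inside $S'$ contribute at most $2\operatorname{vol}(S_0)$, where $S_0=S'\cap S$. The set $S_0$ lies in a ball of radius $2r<R$ of the network before splitting. By the minimality of $R$,
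$$\operatorname{vol}(S_0)\le8r\,w(\delta(S_0))\le8r\,w(\delta(S')),$$
where $\delta(S_0)$ is taken before subdividing. This proves (2).

Apply Theorem 10 and restrict $\varphi$ to the original vertices, which increases no capacity. Finally, orient the edges and choose $\tau\in(0,1)$ uniformly. Move a location at distance $i$ from $u$ on the path for $uv$ to $u$ if $i<\tau d(u,v)$, and to $v$ otherwise. The expected distance between images is a pseudometric that agrees with $d$ on the original vertices and is $1$ on the new edges. It is therefore at most the extended metric, and the expected cost does not increase. □

## 4 Short trees through chains

We now prove Theorem 10. Fix an irreducible network and a terminal $q_0$. Define
$$\mu(x,r)=\mu(B(x,r)),\qquad\rho(x,r)=\mu(x,r)/r,\qquad M(x,t)=\max\{\rho(x,s):s\in\mathbb Z,\ 1\le s\le t\},$$
with $M(x,t)=0$ for $t<1$. We call $\rho$ the *density*.

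A standard random partition at scale $r$ charges an edge at $x$ about $\ln(\mu(x,4r)/\mu(x,r))$. This is the change in log-density plus a constant. The constants add up to the number of scales, even on a path, and we must avoid paying them. Where the density is stable, we will find a nearly straight sequence of vertices and let the tree follow it across many scales. A short backbone, whose tree edges cost only $\alpha$ per unit length, will account for the densities above $\alpha$.

A *$K$-chain* is a nonempty sequence $y_1,\dots,y_\ell$ of distinct vertices with $\sum_{i\le h<j}d(y_h,y_{h+1})\le K\,d(y_i,y_j)$ for all $i<j$. We use Vitali's lemma: every finite family of balls has a disjoint subfamily that covers the whole family after the radii are tripled.

### 4.1 Chains and a potential function

**Lemma 11** *Let $A\ge1$ and $K=K(A)=5600A^2$. Let $r$ be a positive integer with $2r\le D/16$. Suppose that $\theta=\rho(x,r)>0$ and $\mu(x,3r)\le A\mu(x,r)$. Then one can compute an explicit distribution over $K$-chains $\sigma\subseteq B(x,2r)$ such that some $P\subseteq B(x,2r)$ with $\mu(P)\ge\mu(x,r)/400$ satisfies*
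$$\Pr[d(y,\sigma)\le3s]\ge\frac{\rho(y,s)}{K\theta}\qquad\text{for all }y\in P\text{ and }s=1,\dots,r.\tag{3}$$
*In particular, $M(y,r)\le K\theta$ on $P$.*

*Proof* By (2), every set between $B(x,r)$ and $B(x,2r)$ has cut weight at least $\theta/50$. So there is a flow of value $\theta/50$ from $B(x,r)$ to the vertices at distance $2r$ from $x$, along simple paths in $B(x,2r)$. Sample a path in proportion to its flow. It contains $y$ with probability at most $50\mu(y)/\theta$, so its expected number of vertices is at most $50Ar$. Condition on this number being at most $100Ar$, an event of probability at least $1/2$.

Let $p_0,p_1,\dots$ be the path, and put $\varepsilon=1/(200A)$. The numbers $d(x,p_i)-\varepsilon i$ increase by at least $r/2$ overall, and by at most $1$ per step. Let $\sigma$ consist of the $p_i$ at which they attain a running maximum. Then $|\sigma|\ge r/2$, and $d(p_i,p_j)\ge\varepsilon|i-j|$ for $p_i,p_j\in\sigma$. Thus $\sigma$ is a $K$-chain with at most $7s/\varepsilon$ vertices in any ball of radius $3s\ge3$.

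Put $\nu(y)=\theta\Pr[y\in\sigma]$. Then $\nu\le100\mu$ and $\nu(B(x,2r))\ge\theta r/2$. If $y\in B(x,2r)$ violates (3) for some $s$, then
$$\nu(B(y,3s))\le\theta\cdot\frac{7s}{\varepsilon}\cdot\frac{\rho(y,s)}{K\theta}=\frac{\mu(y,s)}{4A}.$$
The balls $B(y,s)$ lie in $B(x,3r)$. By Vitali's lemma, the violating vertices have $\nu$-measure at most $\mu(x,3r)/(4A)\le\theta r/4$. The remaining vertices form a set $P$ with $\mu(P)\ge\nu(P)/100\ge\theta r/400$. □

Set $A_0=200K(3)$. The next lemma says that if many vertices have high density at a small scale, then a comparable mass has only moderately high density.

**Lemma 12** *Let $\theta>0$ and $X\subseteq V$. Suppose each $x\in X$ has a radius $t_x\in[1,D/16]$ with $\rho(x,t_x)\le\theta$ and $M(x,t_x)>100\theta$. Then there is a set of mass $\Omega(\mu(X))$ in which every vertex $y$ has some $x\in X$ with*
$$d(x,y)\le t_x/50\qquad\text{and}\qquad\theta<M(y,t_x/30)\le M(y,t_x/2)\le A_0\theta.$$

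*Proof* For $x\in X$, let $s=s_x\le t_x$ be the largest integer with $\rho(x,s)>100\theta$. Since $\mu(x,s)\le\theta t_x$, we have $s<t_x/100$. Maximality gives
$$\mu(x,3s)\le3\mu(x,s),\qquad\mu(x,6s)\le6\mu(x,s),\qquad\rho(x,s)\le2\rho(x,2s)\le200\theta.$$
Lemma 11 with $A=3$ yields $P_x\subseteq B(x,2s)$ with $\mu(P_x)=\Omega(\mu(x,6s))$ and $M(y,s)\le A_0\theta$ on $P_x$. For $y\in P_x$ and integers $s\le s'\le t_x/2$, we have $\mu(y,s')\le\mu(x,s'+2s)\le300\theta s'$. Also $\rho(y,3s)\ge\rho(x,s)/3>\theta$. So every $y\in P_x$ has the required properties. Apply Vitali's lemma to the balls $B(x,2s_x)$, and take the union of the sets $P_x$ of the selected balls. □

We will also use the following consequence, for a common radius $r\in[1,D/16]$:
$$\text{if }\rho(x,r)\le\theta\text{ on }X,\text{ then }\ \mu\{y:d(y,X)\le r,\ M(y,r/2)\le A_0\theta\}=\Omega(\mu(X)).\tag{4}$$
Indeed, the $x\in X$ with $M(x,r)\le100\theta$ lie in this set themselves, and Lemma 12 applies to the others.

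For a function $t\colon V\to\mathbb R_{\ge0}$, define the potential
$$\Psi(t)=\sum_y\mu(y)\ln\bigl(1+M(y,t(y))\bigr).$$
It is nonnegative and monotone in $t$. Set $K_0=K(16A_0)$.

**Lemma 13** (Progress lemma) *Let $r$ be a positive integer with $4r\le D/16$. Suppose that $\rho(x,r)\ge1/2$, and that $t\ge8r$ on $B(x,4r)$. Then one can efficiently find a $K_0$-chain $\sigma\subseteq B(x,4r)$ such that $t'=\min\{t,d(\cdot,\sigma)/4\}$ satisfies $\Psi(t)-\Psi(t')=\Omega(\mu(x,r))$.*

*Proof* Say that $y$ *progresses* if $M(y,t(y))\ge1/12$ and $M(y,t'(y))\le M(y,t(y))/2$. It suffices to make a mass of $\Omega(\mu(x,r))$ progress. Put $\theta=\rho(x,2r)\ge1/4$.

First suppose that $\mu(x,6r)>16A_0\mu(x,2r)$, and take $\sigma=\{x\}$. We have $\rho(\cdot,r)\le2\theta$ on $B(x,r)$. By (4), the $y\in B(x,2r)$ with $M(y,r/2)\le2A_0\theta$ have mass $\Omega(\mu(x,r))$. They all progress, because $t'(y)\le r/2$ and $\rho(y,8r)\ge\mu(x,6r)/(8r)>4A_0\theta$.

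Otherwise, apply Lemma 11 with radius $2r$ and $A=16A_0$. Every $y\in P$ has $M(y,t(y))\ge\rho(y,6r)\ge\theta/3$ and $t'(y)\le2r$. If $M(y,2r)<\theta/6$, then $y$ progresses. If not, let $s$ be the least positive integer with $\rho(y,s)\ge\theta/6$. By (3), with probability at least $1/(6K_0)$ we have $t'(y)\le3s/4<s$, and then $y$ progresses. So the best chain in the support is as required. □

### 4.2 Choosing a backbone and chains

For nonempty $Z\subseteq V$, put $t_Z=d(\cdot,Z)/200$. Let $\operatorname{len}(Z)$ be the length of a minimum spanning tree of $Z$ in the metric $d$.

**Lemma 14** *One can efficiently find $Z\ni q_0$ with $\alpha\operatorname{len}(Z)+\Psi(t_Z)=O(\log\alpha)\cdot\mu(V)$.*

*Proof* Call $Z$ *$\theta$-closed* if $\rho(x,3t_Z(x))\le\theta$ whenever $3t_Z(x)\ge1$. We first show that
$$\Psi(t_Z)=O(\log\theta)\cdot\mu(V)\qquad\text{if $Z$ is $\theta$-closed and }\theta\ge2.\tag{5}$$
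Write $M^*(y)=M(y,t_Z(y))$. For $\theta'=2^i\theta$ with $i\ge0$, apply Lemma 12 to $X=\{M^*>100\theta'\}$ with $t_x=3t_Z(x)$. If $d(x,y)\le t_x/50$, then $t_x/30\le t_Z(y)\le t_x/2$. Hence
$$\mu\{M^*>100\theta'\}=O\bigl(\mu\{\theta'<M^*\le A_0\theta'\}\bigr).$$
The right sides sum over $i$ to $O(\mu(V))$. Moreover, $\ln(1+M^*)$ is at most $\ln(1+100\theta)$ plus the number of $i$ with $M^*>100\cdot2^i\theta$. This proves (5).

Next, we extend a $2\theta$-closed set $Z_0$ to a $\theta$-closed set. Start with $Z=Z_0$. While some $x$ violates $\theta$-closedness, put $r=\lfloor3t_Z(x)\rfloor$. Then
$$\mu(x,r)>\theta r,\qquad66r\le d(x,Z)\le134r,\qquad4r\le D/16.$$
Perform one of the following steps.

(a) If $t_{Z_0}(x)\ge9r$, apply Lemma 13 to $t=\min\{t_{Z_0},d(\cdot,Z)/4\}$, which is at least $8r$ on $B(x,4r)$. Add the chain to $Z$.

(b) Otherwise, add $x$ to $Z$.

Each step enlarges $Z$ and increases $\operatorname{len}(Z)$ by at most $O(r)=O(\mu(x,r)/\theta)$. By Lemma 13, the masses $\mu(x,r)$ in steps (a) sum to $O(\Psi(t_{Z_0}))$.

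The balls $B(x,r)$ in steps (b) are disjoint. Indeed, a vertex $y$ in such a ball satisfies $65r\le d(y,Z)\le d(y,Z_0)\le1801r$ before the step, and $d(y,Z)\le r$ afterwards. A later such ball of radius $r'$ containing $y$ would need both $65r'\le r$ and $65r\le1801r'$, which is impossible.

By (5), the extension thus adds length $O(\mu(V)\log\theta/\theta)$. Start with $Z=\{q_0\}$, which is $2^j\alpha$-closed once $2^j\alpha\ge\mu(V)$, and halve the threshold until it equals $\alpha$. The added lengths sum to $O(\mu(V)\log\alpha/\alpha)$, and (5) bounds the final potential. □

Fix this *backbone* $Z$. The *scales* are $1,2,4,\dots$, up to the first power of two that is at least $4D$. We will choose chains $\sigma_1,\sigma_2,\dots$ with scales $r_1\ge r_2\ge\cdots$. Put $\sigma_0=Z$, $r_0=\infty$ and $\Lambda_0=10^5$, and put $\Lambda_i=40$ for $i\ge1$. A pair $(x,r)$ of a vertex and a scale is *exposed* if
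$$d(x,Q)\le r/2\qquad\text{and}\qquad d(x,\sigma_i)>\Lambda_ir\ \text{ for all }i\ge0\text{ with }r_i\ge r.$$

Every exposed pair satisfies
$$r<D/10^5\qquad\text{and}\qquad\rho(x,r)\ge1/2.\tag{6}$$
For the second bound, take $q\in Q$ with $d(x,q)\le r/2$. For each integer $0\le i\le r/2$, the ball $B(q,i)$ separates $q$ from $q_0$. So the vertices at distance exactly $i$ from $q$ have mass at least $1$, and they lie in $B(x,r)$.

**Lemma 15** *One can efficiently choose $K_0$-chains and their scales such that*
$$\sum_{i\ge1}\mu\{x:d(x,\sigma_i)\le124r_i\}+\sum_{(x,r)\text{ exposed}}\mu(x)\ln\frac{\mu(x,4r)}{\mu(x,r)}=O(\Psi(t_Z)).$$

*Proof* Call $(x,r)$ *flat* if $\rho(x,128r)\le8A_0\rho(x,r)$. Go through the scales in decreasing order. While some flat pair $(x,r)$ is exposed with respect to the chains chosen so far, apply Lemma 13 to
$$t=\min\bigl\{t_Z,\ \min_{i\ge1}d(\cdot,\sigma_i)/4\bigr\}.$$
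Its hypotheses follow from exposedness and (6). Give the new chain the scale $r$. The pair $(x,r)$ is then no longer exposed. The new term of the first sum is at most $\mu(x,128r)=O(\mu(x,r))$, so the decrease in $\Psi$ pays for it. This bounds the first sum.

At the end, no exposed pair is flat. For each power of two $\theta\ge1/2$, let
$$X(\theta,r)=\{x:(x,r)\text{ exposed},\ \rho(x,r)\le\theta,\ \rho(x,128r)>2A_0\theta\}.$$
Consider an exposed pair, and put $\xi=\rho(x,128r)/\rho(x,r)>8A_0$. By (6), $x$ lies in $X(\theta,r)$ for at least $\lfloor\log_2(\xi/(2A_0))\rfloor$ values of $\theta$. Its logarithm in the second sum is at most $\ln(128\xi)$. So the second sum is $O(\sum_{\theta,r}\mu(X(\theta,r)))$.

A vertex $y$ within distance $r$ of $X(\theta,r)$ has $\rho(y,256r)>A_0\theta$ and $t_Z(y)\ge256r$. By (4),
$$\mu(X(\theta,r))=O\bigl(\mu\{y:M(y,r/2)\le A_0\theta<M(y,256r)\le M(y,t_Z(y))\}\bigr).$$
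For fixed $y$ and $\theta$, the condition on the right holds for $O(1)$ scales, because $M(y,\cdot)$ is monotone. For fixed $y$, it holds for $O(\ln(1+M(y,t_Z(y))))$ values of $\theta$. Summing over $\theta$ and $r$ gives $O(\Psi(t_Z))$. □

### 4.3 Proof of Theorem 10

For $i\ge1$, let $g_i$ be the arc length parameter along $\sigma_i$. It is $K_0$-Lipschitz on $\sigma_i$. Extend it to $V$ with the same constant by $g_i(x)=\min_{y\in\sigma_i}(g_i(y)+K_0d(x,y))$.

**The partitions.** For each scale $r$, choose $\beta\in[2,3]$ uniformly and form *parts* as follows. All random choices are independent.

1. *Drop* the vertices $x$ with $d(x,Q)>\beta r/8$.
2. Put each other vertex $x$ in *zone* $i$, for the least $i\ge0$ with $r_i\ge r$ and $d(x,\sigma_i)\le\beta\Lambda_ir$, if there is one. Zone $0$ is a single part. Divide each zone $i\ge1$ according to the value of $g_i$, using intervals of length $r$ with a uniformly random offset.
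3. Order the vertices of positive mass by sampling without replacement in proportion to $\mu$. Assign each remaining vertex to the first vertex of the order within distance $\beta r$. Vertices with the same assignment form a part.

If $x$ reaches step 3, then $(x,r)$ is exposed, so the assignment exists by (6). A vertex dropped at one scale is dropped at all smaller scales. A vertex in zone $0$ is in zone $0$ at all larger scales. At the largest scale, zone $0$ is all of $V$.

**The tree.** The *clusters* at scale $r$ are the nonempty intersections of one part from each scale $r'\ge r$. Joining each cluster to the cluster at scale $2r$ that contains it gives a rooted tree. The clusters of zone $0$ form a path starting at the root.

Locate a cluster of zone $i\ge1$ at a vertex of $\sigma_i$ nearest to it. Locate a cluster from step 3 at any of its vertices. In both cases, a cluster at scale $r$ lies within distance $O(r)$ of its location. For zone $i$, this holds because the chain vertices nearest to its members have parameters within $O(r)$ of each other. Map each vertex to the cluster of smallest scale that contains it. Then make three changes.

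- Replace the path of zone $0$ by a minimum spanning tree of $Z$, whose nodes are located at themselves. Attach each cluster that hung from the path to the node of $Z$ nearest to its location. Map each vertex that was mapped to the path to its nearest node of $Z$.
- For each maximal connected set of clusters of one zone $i\ge1$, replace the edges within the set by a path that visits the clusters in the order of their locations along $\sigma_i$. Call such a set *straightened*.
- For each terminal $q$, attach to $\varphi(q)$ a new leaf located at $q$, and map $q$ to that leaf. This edge has length $O(1)$, since terminals are never dropped.

The result is an anchored tree. Let $d_T$ be the distance in it when the edges within $Z$ have length zero and every other edge $pp'$ has length $d(\pi(p),\pi(p'))$. We identify the clusters of zone $0$ with $Z$. The cost is at most
$$\alpha\operatorname{len}(Z)+\sum_{uv\in E}w(uv)\,d_T(\varphi(u),\varphi(v)).\tag{7}$$
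Within a straightened set, $d_T$ is at most $K_0$ times the distance between the locations. Consequently, a cluster at scale $r$ has $d_T$-distance $O(r)$ from its parent, and hence also from $\varphi(x)$ for each of its vertices $x$.

**The analysis.** Fix an edge $uv$, and let $I(u)=\{0\}\cup\{i\ge1:d(u,\sigma_i)\le124r_i\}$. No zone with an index outside $I(u)$ ever contains $u$ or $v$. We claim that
$$\mathbb E\,d_T(\varphi(u),\varphi(v))=O\Bigl(|I(u)|+\sum_{r:\,(u,r)\text{ exposed}}\ln\frac{\mu(u,4r)}{\mu(u,r)}\Bigr).\tag{8}$$
Together with (7) and Lemmas 14 and 15, this proves the theorem.

A scale *separates* $u$ and $v$ if exactly one of them is dropped, or if they lie in different parts. If $r$ is the largest separating scale, then they share a cluster at scale $2r$, and their tree distance is $O(r)$. If no scale $r\ge8$ separates them, the distance is $O(1)$. For $r\ge8$, separation can happen in three ways.

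*By a threshold in step 1 or 2.* The threshold for $d(\cdot,Q)$ falls between the values at $u$ and $v$ with probability $O(1/r)$. This is possible at only $O(1)$ scales. The same holds for each $d(\cdot,\sigma_i)$ with $i\in I(u)$. The total contribution to (8) is $O(|I(u)|)$.

*In step 3.* Then $(u,r)$ is exposed, and the first vertex of $B(u,\beta r+1)$ in the order lies outside $B(u,\beta r-1)$. The probability of this is at most
$$\int_2^3\Bigl(1-\frac{\mu(u,\beta r-1)}{\mu(u,\beta r+1)}\Bigr)\mathrm d\beta\le\int_2^3\ln\frac{\mu(u,\beta r+1)}{\mu(u,\beta r-1)}\,\mathrm d\beta\le\frac2r\ln\frac{\mu(u,4r)}{\mu(u,r)}.$$
This gives the sum in (8).

*By the intervals within one zone $i\ge1$.* This has probability at most $K_0/r$ at scale $r$. Call a scale *critical* if it is below $8$, or within a factor $16$ of $d(u,Q)$, of $d(u,\sigma_i)/\Lambda_i$, or of $r_i$ for some $i\in I(u)$. There are $O(|I(u)|)$ critical scales, and the other scales form $O(|I(u)|)$ maximal runs of consecutive scales. Each critical scale, and the largest scale of each run, contributes $O(1)$.

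Throughout a run, each test for dropping or for zone membership has one outcome, which is the same for $u$ and $v$ and does not depend on $\beta$. Consider a run in which both vertices lie in zone $i\ge1$, and let $r'$ be its smallest scale. Suppose the largest separating scale $r$ lies in the run and is not its largest scale. Then the clusters of $u$ and $v$ at scale $r'$ are connected within zone $i$ through their common cluster at scale $2r$. So they belong to the same straightened set. Their locations are at distance $O(r')$, and hence $d_T(\varphi(u),\varphi(v))=O(r')$. The rest of the run therefore contributes $\sum_{r\ge r'}O(r'/r)=O(1)$.

This proves (8). □

## 5 Optimality of the logarithmic factor

We use the standard argument that hypercubes embed badly into trees, and amplify it with disjoint copies.

**Lemma 16** *If a tree metric $d_T$ dominates the distances of the $h$-dimensional hypercube, then the average of $d_T(u,v)$ over the edges $uv$ of the cube is at least $h/40$.*

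*Proof* Root the tree and cut it at depths spaced $h/20$ apart, with a uniformly random offset. An edge $uv$ is separated with probability at most $20d_T(u,v)/h$. Each piece has diameter at most $h/10$, so it contains at most $\sum_{i\le h/10}\binom hi\le2^{h/2}$ vertices of the cube. By Harper's inequality [12], a set $X$ in the cube spans at most $\frac12|X|\log_2|X|$ edges. Hence at least half of all edges are separated. □

*Proof of Theorem 4* Let $G$ consist of $2^h$ disjoint $h$-dimensional cubes with unit weights. Then $n=4^h$ and $k=16^h$. Fix a decomposition tree. We may assume that each vertex has its own leaf, since adding pendant leaves preserves all representations and their cut edges.

For a cube $H$, let $c^H$ be the capacities that count only the edges of $H$, so that $c=\sum_Hc^H$. Let $x_{H,j}$ be the minimum of $c^H(\delta_T(S))$ over all $S$ for which $\varphi^{-1}(S)\cap H$ is the half-cube with $j$-th coordinate $1$. Taking $S$ to consist of leaves shows that $x_{H,j}\le h2^h$.

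For fixed $H$, the $h$ minimizers label each node by a vector in $\{0,1\}^h$. Give each tree edge the Hamming distance of its labels as its length. The resulting tree metric dominates $H$, and $\sum_jx_{H,j}=\sum_{uv\in E(H)}d_T(\varphi(u),\varphi(v))$. By Lemma 16, the average of $x_{H,j}$ over $j$ is at least $h2^{h-1}/40$.

Choose a coordinate $j_H$ independently and uniformly for each cube, and let $U$ be the union of the corresponding half-cubes. Then $w(\delta(U))=2^{2h-1}$. By Hoeffding's inequality, except with probability $2^{-\Omega(2^h)}$, every $S$ representing $U$ satisfies
$$c(\delta_T(S))\ge\sum_Hx_{H,j_H}\ge\frac h{80}\,w(\delta(U)).$$
The capacities are integers and $k$ exceeds the right side, so the same bound holds for $c_k(\delta_T(S))$. Since $h/80=(\log_2k)/320$, a union bound over the list proves the theorem. □
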